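# The Price of Covariate Shift in Distribution-Specific Agnostic Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

Agnostic boosting is useful in learning theory largely because the weak learner has to work for only one feature distribution, from which unlabeled data is often free. Ghai and Singh (2025) showed that, with a weak learner valid for all feature distributions, boosting also tolerates a bounded mismatch between the labeled and the unlabeled data. We prove that these two benefits cannot be combined. If a weak learner with edge $\gamma$ is specific to the unlabeled distribution, a density ratio of $1\pm\gamma\varepsilon$ can force every black-box booster with excess error $\varepsilon$ into exhaustive search. This holds with noise-free labels and any number of samples.

We also give matching algorithms. Let the weak learner use $m$ examples and have slack $\varepsilon_0$, and let the density ratio be at most $C$. Up to polynomial factors, the optimal number of calls is
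$$\exp\Big(\Theta\Big(\frac{m\varepsilon_0^2}{\gamma^2\varepsilon^2}\,\min\{C-1,\;C\varepsilon\}\Big)\Big).$$
For small shifts we find the exact constant in the exponent. For weak learners that tolerate some shift, we find the exact excess error reachable with few calls.

## 1 Introduction

Classical boosting changes the feature distribution from round to round, so its weak learner must handle many distributions. Kalai and Kanade (2009) and Feldman (2010) discovered that agnostic boosting can change the labels instead. A weak learner designed for a single distribution $\mathcal Q$, such as the uniform distribution on the hypercube, can then be boosted to a strong agnostic learner for $\mathcal Q$.

Ghai and Singh (2025) brought unlabeled data into this framework. They emphasize the distribution-specific setting, where such data costs nothing. They also prove a robustness result, their Theorem 5.1. If the labeled features have density at most $C$ relative to the unlabeled ones, then $O(C/\gamma^2\varepsilon^2)$ calls to the weak learner give excess error $(1+C)\varepsilon_0/\gamma+\varepsilon$. That theorem runs the weak learner on a mixture of the two sources, so it needs a guarantee away from $\mathcal Q$.

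One would like to drop this requirement. In applications $\mathcal Q$ is an idealized model, for which we can design weak learners and generate data, while the labeled examples follow it only roughly. There is no statistical obstacle, since a classifier close to the best hypothesis under $\mathcal Q$ remains close after a bounded reweighting. *Can a booster absorb the shift when its weak learner is guaranteed only on $\mathcal Q$?*

We show that it cannot do so efficiently, and we determine the cost.

### 1.1 Overview of contributions and techniques

Write $\theta=\varepsilon_0/\gamma$. Let $\chi^2$ be the chi-square divergence of the labeled features from $\mathcal Q$. Let $r(\varepsilon)$ be the least $\mathcal Q$-mass of a region holding an $\varepsilon$ fraction of the labeled data. The cost of the shift is governed by
$$\kappa(\varepsilon)=\min\Big\{\frac{\chi^2}{\varepsilon^2},\ \frac1{r(\varepsilon)}\Big\}.$$

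**An exponential lower bound for every shift profile.** Prescribe the distribution of the density ratio. Any booster then needs $\exp(\Omega(m\theta^2\kappa(2\varepsilon)))$ calls on some instance with that distribution (Theorem 3.1). The weak learner in the proof is a penalized empirical risk minimizer with a control variate. The control variate has mean zero under $\mathcal Q$. Under the shift, it cancels the evidence carried by each labeled example, whatever label the booster attaches.

**Matching boosters.** Conversely, $\exp(O(m\theta^2\kappa(\varepsilon/4)))$ calls suffice, up to a polynomial factor (Theorem 4.1). Each term of $\kappa$ has its own algorithm. For small shifts, one dilutes the labeled data and retries. For large shifts, the best exponent is reached without showing the weak learner any labeled data.

**The exact exponent for small shifts.** When $\chi^2\ll\varepsilon$ and $C\theta\ll\varepsilon$, the exponent is $(1+o(1))\,m\theta^2\chi^2/(2\varepsilon^2)$ (Theorem 5.1).

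**The exact error for tolerant weak learners.** Suppose the weak learner works for all marginals with density at most $1+\rho$ relative to $\mathcal Q$. The best excess error reachable with few calls is exactly $(C-1)\theta/\rho$ (Theorem 6.1). For the mixture analyzed by Ghai and Singh, this equals their term $(1+C)\varepsilon_0/\gamma$.

### 1.2 Related work

The sample complexity of agnostic boosting is studied by Ghai and Singh (2024, 2025) and da Cunha et al. (2025, 2026). Blanc et al. (2024) determine the sample overhead of smooth boosting. The lower bounds in this line concern samples from a single source. Proving lower bounds with a valid but uncooperative weak learner goes back to Freund (1995); see also Diakonikolas et al. (2021) and Karbasi and Larsen (2024).

The closest positive results are the lifting theorems of Blanc et al. (2023, 2025). They extend a distribution-specific learner to distributions that split into simple pieces along a shallow decision tree. Theorem 3.1 with $\gamma=1$ shows that a bounded density ratio is no substitute for such structure.

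Hopkins et al. (2022) build a cover of a class by running a learner on all realizable labelings of an unlabeled sample, and apply this to covariate shift. This can take $2^m$ calls. Our second booster follows their idea and lowers the exponent to its optimal order.

A different line studies shift between training and test data (Kalai and Kanade, 2021; Klivans et al., 2026). Here, as in Ghai and Singh (2025), error is measured on the labeled distribution.

## 2 Problem setting

For a distribution $\mathcal P$ on $\mathcal X\times\{\pm1\}$ and a class $\mathcal H$ of binary classifiers, let
$$\operatorname{corr}_{\mathcal P}(h)=\mathbb E_{\mathcal P}[yh(x)],\qquad \mathrm{OPT}_{\mathcal P}=\max_{h\in\mathcal H}\operatorname{corr}_{\mathcal P}(h).$$
Labeled examples come from $\mathcal D$ and unlabeled ones from $\mathcal Q$. The *excess error* of a classifier $\bar h$ is $\mathrm{OPT}_{\mathcal D}-\operatorname{corr}_{\mathcal D}(\bar h)$.

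**Definition 2.1 (Weak learner for $\mathcal Q$).** Let $\gamma\in(0,1]$. A $(\gamma,\varepsilon_0,\delta_0,m)$ weak learner for $\mathcal H$ and $\mathcal Q$ maps $m$ examples to a classifier $W$ in a base class $\mathcal B$. If the examples are IID from any $\mathcal P$ with feature marginal $\mathcal Q$, then with probability at least $1-\delta_0$,
$$\operatorname{corr}_{\mathcal P}(W)\ge\gamma\,\mathrm{OPT}_{\mathcal P}-\varepsilon_0. \tag{1}$$

This is the notion of Kalai and Kanade (2009). Throughout, $\theta=\varepsilon_0/\gamma$.

Let $w=d\mathcal D_{\mathcal X}/d\mathcal Q$. The *profile* of the shift is the law of $w(x)$ for $x\sim\mathcal Q$. It determines
$$C=\|w\|_\infty,\qquad \chi^2=\mathbb E_{\mathcal Q}(w-1)^2,\qquad r(p)=\min\{\mathbb E_{\mathcal Q}\varphi:\ 0\le\varphi\le1,\ \mathbb E_{\mathcal Q}[w\varphi]\ge p\},$$
and hence $\kappa(p)=\min\{\chi^2/p^2,1/r(p)\}$. We always have $\chi^2\le C-1$ and $p/C\le r(p)\le p$. To avoid rounding in the lower bounds, we take $\varepsilon$ rational and the profile finitely supported, with rational values and probabilities.

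**Definition 2.2 (Black-box booster).** A booster knows $\mathcal X$, $\mathcal Q$, the profile and all numerical parameters. It receives $n$ examples from $\mathcal D$ and adaptively makes *queries* of two kinds:

- A *call* submits any $m$ labeled points to the weak learner and returns the resulting classifier.
- A *lookup* names an index $k$ and returns the $k$-th member of $\mathcal H$.

Classifiers are returned as full truth tables. The booster may use randomness and unlimited computation, and may output any classifier.

The model allows arbitrary relabeling, reweighting, sample reuse and aggregation. Lookups make exhaustive search available at cost $|\mathcal H|$. Our lower bounds allow them, and our algorithms do not use them.

## 3 The construction and the main result

All our lower bounds use one construction, which hides a small learning problem inside a large domain.

**Notation.** For a sample of size $m$, $\widehat{\mathbb E}$ denotes the empirical average and $\hat\mu=\widehat{\mathbb E}[y]$ the average label.

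**Templates.** A *template* consists of:

- a finite set $\mathcal U$ of types, with uniform distribution $U$;
- a distribution $\Lambda$ on $\mathcal U\times\{\pm1\}$, where $\Lambda_+$ and $\Lambda_-$ denote the laws of the type given the label;
- a classifier $h:\mathcal U\to\{\pm1\}$;
- a score $s:(\mathcal U\times\{\pm1\})^m\to\mathbb R\cup\{-\infty\}$.

Let $\mathcal Q$ be uniform on $\mathcal X=[N]$, where $|\mathcal U|$ divides $N$. Let $\sigma_1,\dots,\sigma_K:\mathcal X\to\mathcal U$ be *balanced* maps, meaning that all fibers have equal size. Put
$$h_k=h\circ\sigma_k,\qquad \mathcal H=\mathcal B=\{+1,-1,h_1,\dots,h_K\}.$$
The distribution $\mathcal D_k$ draws $(u,y)\sim\Lambda$ and then draws $x$ uniformly from $\sigma_k^{-1}(u)$. Its profile relative to $\mathcal Q$ is that of $\Lambda$ relative to $U$.

> **Algorithm 1: The weak learner, on input $(x_i,y_i)_{i\le m}$.**
> 1. Give the constants $+1$ and $-1$ the scores $\hat\mu$ and $-\hat\mu$.
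> 2. If the $x_i$ are distinct, give each $h_k$ the score $s\big((\sigma_k(x_i),y_i)_{i\le m}\big)$. Otherwise give it $-\infty$.
> 3. Return the top scorer, breaking ties in the order $+1,-1,h_1,\dots,h_K$.

**Description of the construction.** To obtain $h_k$ from a call, the booster must raise its score above $|\hat\mu|$. When $N$ is large, the booster has only three kinds of points to work with: positive examples, negative examples, and points about which it knows nothing.

Accordingly, call a template *$\beta$-evasive for budget $n$* if the following holds. Let $u_1,\dots,u_m$ be independent, each drawn from $U$, $\Lambda_+$ or $\Lambda_-$, with at most $n$ drawn from the last two. Then for all fixed labels $y_1,\dots,y_m$,
$$\Pr\big[s\big((u_i,y_i)_{i\le m}\big)>|\hat\mu|\big]\le\beta.$$
We need an evasive score that still estimates correlation accurately when the features follow $\mathcal Q$.

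### 3.1 Main result on boosting under covariate shift

Let $c=10^{-5}$.

**Theorem 3.1 (Main theorem).** Fix a profile with $\chi>0$, an accuracy $\varepsilon\le1/2$, and parameters satisfying
$$\theta\le\varepsilon/C,\qquad c\,\min\{m\varepsilon_0^2,\ m\theta^2\kappa(2\varepsilon)\}\ge\ln(6/\delta_0).$$
For every $n$ and every positive integer
$$K\le\exp\big(c\,m\theta^2\kappa(2\varepsilon)\big),$$
there is a finite domain, with $\mathcal Q$ uniform, on which the following holds. For every booster using $n$ labeled examples and at most $K/10$ queries, there exist

- a class $\mathcal H=\mathcal B$ of size at most $K+2$,
- a deterministic $(\gamma,\varepsilon_0,\delta_0,m)$ weak learner for $\mathcal H$ and $\mathcal Q$, and
- a distribution $\mathcal D$ with the given profile and $\mathrm{OPT}_{\mathcal D}=1$,

such that the booster's excess error exceeds $\varepsilon$ with probability at least $3/4$.

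Up to a constant, the condition $\theta\le\varepsilon/C$ is the one under which the guarantee of Ghai and Singh is $O(\varepsilon)$. At the customary sample size $m=\Theta(\log|\mathcal B|/\varepsilon_0^2)$, the theorem reads as follows.

**Corollary 3.2.** Let $w=1\pm\chi$ with equal probabilities, where $\gamma\varepsilon\le\chi\le1$ and $\varepsilon\le1/2$. Let $\varepsilon_0\le\gamma\varepsilon/2$ and $d\ge3$. Consider classes of size at most $2^d+2$, and weak learners with $m=O(d/\varepsilon_0^2)$ and $\delta_0=6e^{-d}$. Whatever its sample budget, a booster needs more than $2^d/10$ queries to reach excess error $\varepsilon$ with probability $1/2$.

*Proof.* Here $C\le2$ and $\kappa(2\varepsilon)\ge\gamma^2/4$. Take $m=\lceil4d/(c\varepsilon_0^2)\rceil$ and $K=2^d$. ∎

So the weak learner saves at most a constant factor over reading the whole class, however small its slack $\varepsilon_0$ is.

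### 3.2 Proof of the main result

The first lemma says when Algorithm 1 meets its guarantee.

**Lemma 3.3.** Suppose that, for some $\xi\ge0$, every $g\in\mathcal H$ has score at most $\operatorname{corr}_{\mathcal P}(g)+\xi$, and some $g\in\mathcal H$ has score at least $\mathrm{OPT}_{\mathcal P}-\theta+\xi/\gamma$. Then the output of Algorithm 1 satisfies (1).

*Proof.* One of the constants has a nonnegative score. Since $\max\{0,z\}\ge\gamma z$, the top score is at least
$$\gamma(\mathrm{OPT}_{\mathcal P}-\theta+\xi/\gamma)=\gamma\,\mathrm{OPT}_{\mathcal P}-\varepsilon_0+\xi.$$
The winner's correlation is at most $\xi$ below its score. ∎

The second lemma says that against an evasive template, a booster does no better than a constant classifier.

**Lemma 3.4.** Let the template be $\beta$-evasive for budget $n$, let $K\le1/\beta$, and let $\zeta>0$. The following holds for all sufficiently large $N$. For every booster with $n$ labeled examples and $q\le K/10$ queries, there are balanced maps $\sigma_1,\dots,\sigma_K$ and an index $k$ such that its output $\bar h$ on $\mathcal D_k$ satisfies
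$$\operatorname{corr}_{\mathcal D_k}(\bar h)\le|\mathbb E_\Lambda y|+\zeta$$
with probability at least $3/4$.

*Proof.* Draw independent uniformly random balanced maps $\sigma_0,\dots,\sigma_K$, and draw the labeled sample $S$ from the distribution $\mathcal D_0$ defined by $\sigma_0$. In the *null run*, the booster receives $S$, but its queries are answered using $\sigma_1,\dots,\sigma_K$. The null run thus depends on $\sigma_0$ only through $S$. Below, $o(1)$ refers to $N\to\infty$ and is uniform over boosters.

*The types of chosen points.* Suppose $\ell$ distinct points are chosen using $S$ and independent randomness. We claim that, up to total variation $(n+\ell)^2|\mathcal U|/N$, their types under $\sigma_0$ are independent given $S$ and that randomness. A point appearing in $S$ with label $y$ has type distribution $\Lambda_y$, and any other point has type distribution $U$.

To see this, view $\sigma_0$ as the first coordinate of a uniformly random bijection $\mathcal X\to\mathcal U\times[N/|\mathcal U|]$, and call the second coordinate a tag. Generate $S$ by drawing $n$ pairs $(u,y)\sim\Lambda$, giving each an independent uniform tag, and assigning them to uniformly random distinct points. Give each chosen point outside $S$ an independent uniform type and tag. This process has the claimed law. It agrees with lazy sampling of the bijection unless two tags coincide, which proves the claim.

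*The output of the null run.* Let $w$ be the density of the type marginal of $\Lambda$ relative to $U$. Put $g(u)=w(u)\mathbb E_\Lambda[y\mid u]-\mathbb E_\Lambda y$, a bounded function with $\mathbb E_Ug=0$. Then
$$\operatorname{corr}_{\mathcal D_0}(\bar h)=\mathbb E_\Lambda y\cdot\mathbb E_{\mathcal Q}\bar h+Z,\qquad Z=\mathbb E_{x\sim\mathcal Q}\big[\bar h(x)g(\sigma_0(x))\big].$$
Expand $Z^2$ using two independent uniform points. They are distinct and outside $S$ with probability $1-o(1)$, so the claim with $\ell=2$ gives $\mathbb EZ^2=o(1)$. Hence $Z\le\zeta$ with probability $1-o(1)$.

*Planting the target.* Draw $k\in[K]$ uniformly and independently. In the *real run*, replace $\sigma_k$ by $\sigma_0$. This is an execution on a genuine instance with target index $k$. The two runs coincide unless one of the following happens in the null run.

- **Case A:** Some lookup or call returns index $k$. The null run is independent of $k$, so this has probability at most $q/K$.
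- **Case B:** Some call consists of distinct points whose score under $\sigma_0$ exceeds $|\hat\mu|$. By the claim with $\ell=m$ and evasiveness, this has probability at most $q\beta+o(1)$.

Indeed, outside these cases $h_k$ is never looked up and wins no call in either run. The real run therefore satisfies the stated bound with probability at least $1-q/K-q\beta-o(1)\ge4/5-o(1)$. Averaging fixes the maps and the index. ∎

It remains to design the template.

*Proof of Theorem 3.1.*

**The distribution.** A minimizer $\varphi$ for $r(2\varepsilon)$ is obtained by filling the level sets of $w$ in decreasing order. It is a rational-valued function of $w$ with $\mathbb E[w\varphi]=2\varepsilon$. Choose $\mathcal U$, a function $w$ on $\mathcal U$ with the given profile, and a set $R$ containing a $\varphi/2$ fraction of each level set.

Let $h=1-2\cdot\mathbf 1_R$. Under $\Lambda$, the type has density $w$ and the label is $h(u)$. Then $\mathbb E_\Lambda y=1-2\varepsilon$, and
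$$a:=U(R)=r(2\varepsilon)/2\in[\varepsilon/C,\ \varepsilon].$$

**The control variate.** Let $U'$ be uniform on $R^c$, and define
$$\bar w=\mathbb E_{U'}w=\frac{1-\varepsilon}{1-a}\in[\tfrac12,1],\qquad f=\Big(\frac w{\bar w}-1\Big)\mathbf 1_{R^c},\qquad\tau^2=\mathbb E_{U'}f^2.$$
The density of $\Lambda_+$ relative to $U'$ is $1+f\le2C$. Therefore
$$|f|\le2C,\quad \mathbb E_Uf=0,\quad \mathbb E_Uf^2\le\tau^2,\quad \mathbb E_{\Lambda_+}f=\tau^2,\quad \mathbb E_{\Lambda_+}f^2\le2C\tau^2. \tag{2}$$
Since $R^c$ contains at least half of every level set,
$$\tau^2\ge\mathbb E_U\big[(w-\bar w)^2\mathbf 1_{R^c}\big]\ge\tfrac12\mathbb E_U(w-\bar w)^2\ge\chi^2/2.$$

Set $\lambda=\theta/8$ and
$$\Gamma(u,y)=(1+y)\big(a-\mathbf 1_R(u)\big)-\frac{4a}{\tau^2}f(u),\qquad s=(1-2a)\hat\mu+2\big(\widehat{\mathbb E}\,\Gamma-\lambda\big).$$
For any law of $(u,y)$ with $u$ uniform, we have $\mathbb E\Gamma=\mathbb E[y(a-\mathbf 1_R)]$, and so
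$$\mathbb E[yh(u)]=(1-2a)\,\mathbb Ey+2\,\mathbb E\Gamma. \tag{3}$$

**Moment bounds.** Let $v=1/\kappa(2\varepsilon)=\max\{4\varepsilon^2/\chi^2,\,2a\}$. Then $a^2/\tau^2\le a\varepsilon/\tau^2\le v/2$.

Put $M=2+32aC/\tau^2$, so that $|\Gamma|\le M$. From $\theta\le\varepsilon/C\le a$ we get $\theta M\le17v$. Thus $t=\lambda/(40v)$ satisfies $tM\le1$. We will use $e^z\le1+z+z^2$ for $|z|\le1$.

If $u$ is uniform, then for any joint law with $y$, (2) gives $\mathbb E\Gamma^2\le8a+32a^2/\tau^2\le20v$. Consequently
$$\mathbb E\,e^{\pm t(\Gamma-\mathbb E\Gamma)}\le e^{20vt^2}. \tag{4}$$
Define
$$\beta=\exp\big(m(20vt^2-t\lambda)\big)=\exp\big(-m\theta^2\kappa(2\varepsilon)/5120\big).$$
The hypotheses give $K\le\beta^{-1/2}$ and $\sqrt\beta\le\delta_0/6$.

**The template is evasive.** Fix a label $y$ and consider the three sources.

- If $u\sim U$, then $\mathbb E\Gamma=0$, so (4) gives $\mathbb Ee^{t\Gamma}\le e^{20vt^2}$.
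- If $u\sim\Lambda_-$, then $u\in R$ and $\Gamma=(1+y)(a-1)\le0$.
- If $u\sim\Lambda_+$, then (2) gives $\mathbb E\Gamma\le2a-4a=-2a$ and $\mathbb E\Gamma^2\le8a^2+64a^2C/\tau^2\le2aM$. Hence $\mathbb Ee^{t\Gamma}\le1-2at+2aMt^2\le1$.

The event $s>|\hat\mu|$ implies $\widehat{\mathbb E}\,\Gamma>\lambda$. By Markov's inequality applied to $e^{tm\widehat{\mathbb E}\Gamma}$, it has probability at most $\beta$. The template is therefore $\beta$-evasive for every budget.

**The weak learner is valid.** Fix any balanced maps and any $\mathcal P$ with marginal $\mathcal Q$. Each $\sigma_k(x)$ is then uniform. Consider three events:

- The points are distinct. This fails with probability at most $m^2/N$.
- For every $k$, the empirical mean of $\Gamma(\sigma_k(x),y)$ is within $\lambda$ of its expectation. By (4), this fails with probability at most $2K\beta\le\delta_0/3$.
- $|\hat\mu-\mathbb E_{\mathcal P}y|\le\varepsilon_0/4$. By Hoeffding's inequality, this fails with probability at most $2e^{-m\varepsilon_0^2/32}\le\delta_0/3$.

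For large $N$, all three hold with probability at least $1-\delta_0$. In that case, (3) shows that each score is at most $\varepsilon_0/4$ above the corresponding correlation, and at most $\varepsilon_0/4+4\lambda\le3\theta/4$ below it. Lemma 3.3 applies with $\xi=\varepsilon_0/4$.

Finally, apply Lemma 3.4 with $\zeta=\varepsilon/2$. With probability at least $3/4$, the booster's correlation is at most $1-3\varepsilon/2$, while $h_k$ has correlation $1$. ∎

## 4 Matching the lower bound

**Theorem 4.1 (Upper bound).** Suppose $\delta_0\le1/2$ and $\theta\le\varepsilon/(16C)$. There is a booster that, for every $\mathcal H$, every weak learner for $\mathcal Q$ and every $\mathcal D$ with the given profile, has excess error at most $\varepsilon$ with probability $1-\delta$. The number of calls is at most
$$\operatorname{poly}\big(C,1/\gamma,1/\varepsilon,\log(1/\delta)\big)\cdot\exp\big(8m\theta^2\kappa(\varepsilon/4)\big).$$

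The booster uses the cheaper of two strategies. The first mixes relabeled examples, at rate about $\theta/\varepsilon$, into randomly labeled points from $\mathcal Q$. The resulting marginal is wrong, but each call still succeeds with probability $\exp(-O(m\theta^2\chi^2/\varepsilon^2))$.

The second strategy feeds the weak learner only randomly labeled points from $\mathcal Q$. Occasionally the random labels resemble a faint copy of the residual of the best hypothesis. The labeled data is used at the end, to select a combination of the answers.

The theorem bounds calls, and we do not optimize samples or running time. Its sample budget does not depend on the domain. Together with Theorem 3.1, it determines the exponent for every profile, up to constant factors and a constant rescaling of $\varepsilon$. Two cases are worth recording.

| Shift | Exponent, up to constants |
|---|---|
| $w=1\pm\chi$ | $m\theta^2\min\{\chi^2/\varepsilon^2,\ 1/\varepsilon\}$ |
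| Worst case over $w\le C$ | $m\theta^2\min\{(C-1)/\varepsilon^2,\ C/\varepsilon\}$ |

For the second row, the profile supported on $\{0,C\}$ attains both $\chi^2=C-1$ and $r(p)=p/C$.

The first row locates the limit of efficient boosting. Take $m=\Theta(d/\varepsilon_0^2)$, with $\gamma,\varepsilon,\delta_0$ fixed. Polynomially many calls in $d$ suffice if and only if $\chi=O(\sqrt{\log d/d})$.

## 5 The exact exponent for small shifts

For small shifts, diluting and retrying is optimal even in the leading constant.

**Theorem 5.1 (Sharp exponent).** Fix $\delta_0\le1/2$ and let
$$I=\frac{m\theta^2\chi^2}{2\varepsilon^2}.$$
Consider any sequence of profiles and parameters with $\varepsilon\le1/2$ along which
$$\chi^2/\varepsilon\to0,\qquad C\theta/\varepsilon\to0,\qquad m\varepsilon_0^2\to\infty,\qquad I\to\infty.$$
Reaching excess error $\varepsilon$ with probability $1/2$ requires $e^{(1-o(1))I}$ queries in the worst case, whatever the sample budget. It can be done with $\tilde O(1/\gamma^2\varepsilon^2)\cdot e^{(1+o(1))I}$ calls.

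The hard instance now has noisy labels. They are arranged so that positive and negative examples are equally useful, which removes any gain from selecting examples by label.

## 6 Weak learners that tolerate some shift

Call a weak learner *$\rho$-tolerant* if Definition 2.1 holds for every feature marginal with density at most $1+\rho$ relative to $\mathcal Q$.

**Theorem 6.1 (Exact error threshold).** Let $0<\rho\le C-1$ and $\varepsilon^*=(C-1)\theta/\rho$. Consider $\rho$-tolerant weak learners and shifts with $w\le C$.

**(a)** If $\delta_0\le1/2$, excess error $\varepsilon^*+\varepsilon$ is achievable with probability $1-\delta$ using $\tilde O(\log(1/\delta)/\gamma^2\varepsilon^2)$ calls.

Now suppose $C\ge2$, $\varepsilon^*\le1$, $\zeta\in(0,1)$ and $c\zeta^2m\varepsilon_0^2\ge\ln(6/\delta_0)$. Consider boosters making at most $\lfloor\exp(c\zeta^2m\theta^2)\rfloor/10$ queries.

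**(b)** Whatever its sample budget, such a booster has excess error above $(1-\zeta)\varepsilon^*$ on some instance, with probability at least $3/4$.

**(c)** If $\varepsilon\le1/2$ and the booster uses at most $m\theta/(4\varepsilon)$ labeled examples, it has excess error above $\varepsilon$ on some instance, with probability at least $3/4$.

The analysis of Ghai and Singh uses an empirical version of the mixture $(\mathcal D_{\mathcal X}+C\mathcal Q)/(1+C)$. That mixture has density at most $1+\rho$ for $\rho=(C-1)/(C+1)$, which gives
$$\varepsilon^*=(1+C)\,\varepsilon_0/\gamma.$$
This is exactly their error term. An efficient booster can lower its coefficient only by relying on the weak learner at marginals with a larger density ratio.

With a distribution-free weak learner, their labeled sample size does not depend on $C$. This property does not extend to tolerant weak learners. Take $m=d/\varepsilon_0^2$ and $\zeta=1/2$. By (b), excess error $\varepsilon$ with few queries requires $\theta\le2\rho\varepsilon/(C-1)$. By (c), it then requires more than $(C-1)d/(8\rho\gamma^2\varepsilon^2)$ labels.

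## 7 Conclusion

An efficient booster can amplify a weak learner's tolerance to covariate shift, at the rate given by Theorem 6.1. If the weak learner has no such tolerance, the number of calls is exponential, with exponent of order $m\theta^2\kappa$. These are black-box results, and in the hard instances the shift depends on the target. They do not prevent a particular learner, such as polynomial regression, from being robust because of its own structure.

## Appendix

**Map of the appendix.** Appendix A proves Theorem 4.1 and supplies the tools for the other upper bounds. Appendices B and C prove Theorems 5.1 and 6.1.

## A Matching the lower bound

### A.1 Two standard tools

**Lemma A.1 (Change of measure).** Let $L=d\mathcal P^*/d\mathcal P$ and $\Delta=\mathbb E_{\mathcal P}(L-1)^2$. Suppose an event, depending on $m$ IID examples and independent coins, has probability at least $1/2$ under $\mathcal P^*$. Then its probability $p$ under $\mathcal P$ satisfies $p\ge e^{-m\Delta}/4$. If also $L\ge1-\zeta$ for some $\zeta\in(0,1)$, then
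$$p\ge2^{-1-1/\zeta}\exp\Big(-\frac{1+\zeta}{2(1-\zeta)}\,m\Delta\Big).$$

*Proof.* For $b\in(0,1]$, Hölder's inequality gives $p\ge2^{-1-1/b}(\mathbb E_{\mathcal P}L^{1+b})^{-m/b}$. Take $b=1$ for the first claim. For the second, take $b=\zeta$. Taylor expansion at $L=1$ gives $\mathbb E_{\mathcal P}L^{1+\zeta}\le1+\frac{\zeta(1+\zeta)}{2(1-\zeta)}\Delta$. ∎

The next lemma is the relabeling booster of Kalai and Kanade (2009) and Feldman (2010), with retries. We include its proof.

**Lemma A.2.** Suppose that for every $\mathcal D'$ with marginal $\mathcal D_{\mathcal X}$, one call prepared from samples of $\mathcal D'$ and $\mathcal Q$ returns, with probability at least $p$, a classifier $W$ with
$$\operatorname{corr}_{\mathcal D'}(W)\ge\gamma(\mathrm{OPT}_{\mathcal D'}-\varepsilon_1).$$
Then excess error $\varepsilon_1+\varepsilon_2$ is achievable with probability $1-\delta$ using $O(Tp^{-1}\log(T/\delta))$ calls, where $T=O(1/\gamma^2\varepsilon_2^2)$.

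*Proof.* Let $\phi(z)=1/2-z$ for $z\le0$, and $\phi(z)=\max\{0,1-z\}^2/2$ for $z\ge0$. Set $\eta=\gamma\varepsilon_2/8$, $T=\lfloor\eta^{-2}\rfloor+1$ and $H_1=0$.

In round $t$, let $\mathcal D'$ draw $(x,y)\sim\mathcal D$, keep the label with probability $-\phi'(yH_t(x))$, and otherwise replace it by a random sign. Make $\lceil p^{-1}\ln(2T/\delta)\rceil$ independent calls. Among the answers and $-\operatorname{sign}H_t$, use fresh examples to choose $g_t$ whose correlation under $\mathcal D'$ is within $\eta$ of the best. Put $H_{t+1}=H_t+\eta g_t$.

At the end, use fresh examples to choose among the classifiers $\operatorname{sign}H_t$ to within $\varepsilon_2/2$. With large enough validation samples, every round contains a successful call and every selection is accurate, with probability $1-\delta$.

Let $h^*$ be optimal for $\mathcal D$. The quantity $y(h^*(x)-\operatorname{sign}H_t(x))$ is positive only where $yH_t(x)\le0$, and there the label is always kept. Hence
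$$\operatorname{corr}_{\mathcal D'}(h^*)+\operatorname{corr}_{\mathcal D'}(-\operatorname{sign}H_t)\ge\mathrm{OPT}_{\mathcal D}-\operatorname{corr}_{\mathcal D}(\operatorname{sign}H_t).$$
Suppose the right side exceeds $\varepsilon_1+\varepsilon_2/2$. Then either the first term is at least $\varepsilon_1+\varepsilon_2/4$ or the second is at least $\varepsilon_2/4$. In both cases some candidate has correlation at least $2\eta$, so $\operatorname{corr}_{\mathcal D'}(g_t)\ge\eta$.

Since $\phi$ is $1$-smooth, the potential $\mathbb E_{\mathcal D}\phi(yH_t(x))$ then falls by at least $\eta^2/2$. It starts at $1/2$ and is nonnegative, so this cannot happen in all $T$ rounds. ∎

### A.2 Proof of Theorem 4.1

**Diluting and retrying.** Let $\mathsf R$ be the uniform distribution on labels. For $\mathcal D'$ with marginal $\mathcal D_{\mathcal X}$ and $0<\alpha\le1/(2C)$, define
$$\mathcal P=\alpha\mathcal D'+(1-\alpha)\,\mathcal Q\otimes\mathsf R,\qquad \mathcal P^*=\alpha\mathcal D'+(\mathcal Q-\alpha\mathcal D_{\mathcal X})\otimes\mathsf R. \tag{5}$$
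The booster can sample $\mathcal P$. The distribution $\mathcal P^*$ has marginal $\mathcal Q$, and its correlations are $\alpha$ times those of $\mathcal D'$. So guarantee (1) for $\mathcal P^*$ is the event required in Lemma A.2, with $\varepsilon_1=\theta/\alpha$.

Relative to $\mathcal Q\otimes\mathsf R$, the density of $\mathcal P$ is at least $1-\alpha$, and that of $\mathcal P^*-\mathcal P$ is $\alpha(1-w)$. Therefore
$$\Delta\le\frac{\alpha^2\chi^2}{1-\alpha},\qquad L\ge1-\frac{\alpha(C-1)}{1-\alpha}\ge1-\alpha C. \tag{6}$$
Take $\alpha=2\theta/\varepsilon$. By Lemma A.1, a call on $\mathcal P$ succeeds with probability at least $\frac14\exp(-8m\theta^2\chi^2/\varepsilon^2)$. Apply Lemma A.2 with $\varepsilon_1=\varepsilon_2=\varepsilon/2$.

**Using random labels only.** Let $r_0=r(\varepsilon/4)\ge\varepsilon/(4C)$, and set
$$\eta=\gamma r_0/2,\qquad T=\lceil\eta^{-2}\rceil,\qquad J=\big\lceil4e^{8m\theta^2/r_0}\ln(2T/\delta)\big\rceil.$$
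Form lists $\mathcal L_0,\dots,\mathcal L_{T-1}$, each from $J$ independent calls on $\mathcal Q\otimes\mathsf R$. Consider all sequences
$$H_0=0,\qquad H_{t+1}=\operatorname{clip}_{[-1,1]}(H_t+\eta W_t),\qquad W_t\in\mathcal L_t.$$
They yield at most $(T+1)J^T$ candidates $\operatorname{sign}H_t$. Labeled examples select one within $\varepsilon/2$ of the best, with probability $1-\delta/2$. It remains to show that a good candidate exists.

Let $h^*$ be optimal for $\mathcal D$. We build one sequence by revealing the lists in order. Put $\ell_t=\mathbb E_{\mathcal Q}|h^*-H_t|$ and suppose $\ell_t\ge r_0$. Let $\mathcal P^*$ have marginal $\mathcal Q$ and conditional label mean
$$g=\frac{2\theta}{\ell_t}(h^*-H_t).$$
This is well defined because $|g|\le4\theta/r_0\le1$. Since $h^*(h^*-H_t)=|h^*-H_t|$, we have $\operatorname{corr}_{\mathcal P^*}(h^*)=2\theta$. Thus any $W$ satisfying (1) for $\mathcal P^*$ has
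$$\mathbb E_{\mathcal Q}[(h^*-H_t)W]\ge\gamma\ell_t/2\ge\eta.$$

Relative to $\mathcal Q\otimes\mathsf R$, we have $\Delta=\mathbb E_{\mathcal Q}g^2\le8\theta^2/r_0$. The list $\mathcal L_t$ is independent of $H_t$. By Lemma A.1, it contains such a $W$ with probability at least $1-\delta/(2T)$. Using that $W$ lowers $\mathbb E_{\mathcal Q}(h^*-H_t)^2$ by at least $\eta^2$, since clipping cannot increase it.

The squared distance starts at $1$. So with probability $1-\delta/2$, some $t\le T$ has $\ell_t<r_0$. The set where $\operatorname{sign}H_t\ne h^*$ then has $\mathcal Q$-mass below $r_0$. By the definition of $r$, its $\mathcal D_{\mathcal X}$-mass is below $\varepsilon/4$. This candidate has excess error below $\varepsilon/2$.

Choosing the cheaper strategy proves the theorem. ∎

## B Proof of Theorem 5.1

Fix a small rational $\zeta>0$. All statements below hold sufficiently far along the sequence. We prove both bounds with $O(\zeta)$ in place of $o(1)$, which suffices because $\zeta$ is arbitrary.

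**Upper bound.** Use (5) with $\alpha=\theta/((1-\zeta)\varepsilon)$. Since $\alpha C\le\zeta$, (6) gives $L\ge1-\zeta$ and $m\Delta\le2I/(1-\zeta)^3$. By the second part of Lemma A.1, a call succeeds with probability at least $e^{-(1+O(\zeta))I}$. Apply Lemma A.2 with $\varepsilon_1=(1-\zeta)\varepsilon$ and $\varepsilon_2=\zeta\varepsilon$.

**The template.** Let $a=(1+\zeta)\varepsilon/2$. Let $R$ contain an $a$ fraction of every level set of $w$, and put $h=1-2\cdot\mathbf 1_R$. Under $\Lambda$, the type has density $w$. The label is $-1$ on $R$, and elsewhere it is $+1$ with probability $1/(2(1-a))$.

Then $\mathbb E_\Lambda y=0$ and $\operatorname{corr}_\Lambda(h)=2a$. Also $w(u)$ is independent of $y$ under $\Lambda$, and
$$\Lambda_-(R)=2a,\qquad\Lambda_+(R)=0,\qquad\mathbb E_{\Lambda_\pm}(w-1)=\chi^2,\qquad d\Lambda_\pm/dU\le2C. \tag{7}$$
Set $\lambda=(1-\zeta)\theta/2$ and
$$\Gamma=y(a-\mathbf 1_R)-\frac{(1+\zeta)a}{\chi^2}(w-1),\qquad s=(1-2a)\hat\mu+2\big(\widehat{\mathbb E}\,\Gamma-\lambda\big).$$
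Identity (3) continues to hold.

**Moment bounds.** Put $v=(1+2\zeta)^2a^2/\chi^2$ and $t=\lambda/v$. For uniform $u$ and arbitrary labels,
$$\mathbb E\Gamma^2\le\big(\sqrt a+(1+\zeta)a/\chi\big)^2\le v,$$
because $\chi^2/a\to0$. Moreover $t|\Gamma|\le\theta\chi^2/a^2+2C\theta/a\le\zeta$. The inequality $e^z\le1+z+(1+\zeta)z^2/2$ for $|z|\le\zeta$ now gives, for uniform $u$,
$$\mathbb Ee^{t(\Gamma-\mathbb E\Gamma)}\le e^{(1+\zeta)vt^2/2}. \tag{8}$$

**Evasiveness.** Fix a label. Under $U$ we have $\mathbb E\Gamma=0$. Under $\Lambda_\pm$, (7) gives $\mathbb E\Gamma\le-\zeta a$ and $\mathbb E\Gamma^2\le2Cv$, so
$$\mathbb Ee^{t\Gamma}\le1-t(\zeta a-2C\lambda)\le1.$$
As in Section 3, the template is $\beta$-evasive for every budget, with
$$\beta=\exp\big(-(1-\zeta)m\lambda^2/(2v)\big)=e^{-(1-O(\zeta))I}.$$

**Validity.** Take $K=\lfloor\delta_0/(2\beta)\rfloor$ and $\xi=\zeta\varepsilon_0/4$. Let $\mathcal P$ have marginal $\mathcal Q$, and write $\Gamma_k=\Gamma(\sigma_k(x),y)$. By (8), with probability at least $1-\delta_0/2$, we have $\widehat{\mathbb E}\,\Gamma_k\le\mathbb E\Gamma_k+\lambda$ for all $k$.

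For large $N$, the following also hold with probability $1-o(1)$:

- The points are distinct.
- $|\hat\mu-\mathbb E_{\mathcal P}y|\le\xi$, because $m\varepsilon_0^2\to\infty$.
- For a fixed $k$ maximizing $\operatorname{corr}_{\mathcal P}(h_k)$, we have $\widehat{\mathbb E}\,\Gamma_k\ge\mathbb E\Gamma_k-\zeta\theta/4$. This follows from Chebyshev's inequality, because $v/(m\theta^2)=O(1/I)$.

On these events, no score exceeds its correlation by more than $\xi$. An optimal member of $\mathcal H$ has score at least
$$\mathrm{OPT}_{\mathcal P}-\xi-2\lambda-\zeta\theta/2\ge\mathrm{OPT}_{\mathcal P}-\theta+\xi/\gamma.$$
Lemma 3.3 shows that the weak learner is valid.

By Lemma 3.4, on some instance a booster with at most $K/10$ queries has correlation at most $\zeta\varepsilon/2$ with probability at least $3/4$. The target has correlation $(1+\zeta)\varepsilon$. ∎

## C Proof of Theorem 6.1

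Let $\alpha=\rho/(C-1)$, so that $\varepsilon^*=\theta/\alpha$.

**Part (a).** Form the mixture $\mathcal P$ of (5) with this $\alpha$. Its feature density is $1+\alpha(w-1)\le1+\rho$, so the weak learner's guarantee applies to $\mathcal P$ itself. Use Lemma A.2 with $p=1/2$, $\varepsilon_1=\varepsilon^*$ and $\varepsilon_2=\varepsilon$.

**The template for (b) and (c).** Choose $A\subset\mathcal U$ with $U(A)=1/C$, and let $h$ have mean zero on both $A$ and $A^c$. Under $\Lambda$, the type is uniform on $A$ and $\mathbb E[y\mid u]=bh(u)$. Take $b=(1-\zeta/2)\varepsilon^*$ for (b), and $b=2\varepsilon$ for (c). Then $\mathbb E_\Lambda y=0$, $\operatorname{corr}_\Lambda(h)=b$ and $\mathbb E_{\Lambda_\pm}h=\pm b$.

Let $\nu=\zeta/16$ and define
$$s=\begin{cases}\widehat{\mathbb E}[yh(u)]-(1-2\nu)\theta&\text{if }\widehat{\mathbb E}\,\mathbf 1_A\le(1+\rho+\nu\rho)/C,\\-\infty&\text{otherwise.}\end{cases}$$
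Put $\beta=e^{-m\nu^2\theta^2/2}$ and $K=\lfloor\exp(c\zeta^2m\theta^2)\rfloor\le\beta^{-1/2}$.

The assumptions $C\ge2$ and $\varepsilon^*\le1$ give $\rho/C\ge\theta/2$. Hoeffding's inequality therefore bounds two probabilities by $\beta$: that of a one-sided deviation of $\nu\theta$ in $\widehat{\mathbb E}[yh]$, and that of a one-sided deviation of $\nu\rho/C$ in $\widehat{\mathbb E}\,\mathbf 1_A$.

**Validity.** Let $\mathcal P$ have feature density at most $1+\rho$. Every set $\sigma_k^{-1}(A)$ then has mass at most $(1+\rho)/C$. Consider the following events:

- The points are distinct, and every $h_k$ passes the test on $A$.
- Every $h_k$ has empirical correlation within $\nu\theta$ of its true correlation.
- $|\hat\mu-\mathbb E_{\mathcal P}y|\le\nu\varepsilon_0$.

They fail with total probability at most $3K\beta+2e^{-m\nu^2\varepsilon_0^2/2}+Cm^2/N$, which is at most $\delta_0$ for large $N$. When they hold, Lemma 3.3 applies with $\xi=\nu\varepsilon_0$.

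**Evasiveness.** Let $\pi$ be the fraction of types drawn from $\Lambda_\pm$. The mean of $\widehat{\mathbb E}[yh]$ is at most $\pi b$, and the mean of $\widehat{\mathbb E}\,\mathbf 1_A$ is $(1+\pi(C-1))/C$. For (b) there are two cases.

- **Case A:** $\pi\le(1+2\nu)\alpha$. Then $\pi b\le(1+2\nu)(1-8\nu)\theta\le(1-6\nu)\theta$, so $s>0$ has probability at most $\beta$.
- **Case B:** $\pi>(1+2\nu)\alpha$. Then the mean of $\widehat{\mathbb E}\,\mathbf 1_A$ exceeds the cutoff by more than $\nu\rho/C$, so $s>-\infty$ has probability at most $\beta$.

For (c), the sample budget gives $\pi b\le nb/m\le\theta/2$, so again $s>0$ has probability at most $\beta$.

In both parts, Lemma 3.4 gives an instance on which the booster's correlation is below any prescribed positive number with probability at least $3/4$. The target has correlation $b$, which exceeds $(1-\zeta)\varepsilon^*$ in (b) and $\varepsilon$ in (c). ∎
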